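\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\bm{w}}
\newcommand{\vv}{\bm{v}}
\newcommand{\Ph}{\mathbf{\Phi}}

\title{A Short Convergence Proof for Personalized Federated Learning\\ via One-Bit Random Sketching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the personalized federated learning algorithm pFed1BS, the clients and the server exchange only one-bit sketches. Cheng et al.\ proved that it reaches a stationary neighborhood, by an argument that tracks the optimality of the server's vote, the variance of client sampling, and the quantization error. We give a short, self-contained proof that needs none of the three. The server's message enters each client objective through a linear term of bounded slope, and weight decay keeps the models bounded. One use of the Cauchy--Schwarz inequality therefore controls any change of message. The proof recovers the original theorem with its constants, shows that two of its error terms can be deleted, and applies to every server rule.
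\end{abstract}

\section{Introduction}

Federated learning trains models on data that stay with the clients \citep{mcmahan}. When the clients' data differ and bandwidth is scarce, one wants a separate model for each client and very short messages in both directions. The algorithm pFed1BS of \citet{cheng} provides both. Each client runs stochastic gradient descent (SGD) on a regularized loss and uploads the signs of a random projection of its model. The server broadcasts a majority vote, which sets the regularizer for the next round.

The main theorem of \citet{cheng} bounds the average squared gradient norm along this process. The obstacle is that every broadcast changes the objectives being minimized. The original proof, which is the only one we know, splits this change into a vote term, a sampling term and a quantization term, and treats each separately. The last term also needs a bound on the models, obtained from a recursion for their squared norms. We ask: \textit{how much does the proof need to know about the server?}

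It needs only that the entries of the broadcast lie in $[-1,1]$. The change of objective can be bounded as a whole, and the result is smaller than the original bound on the quantization term alone. Table~\ref{tab:comparison} compares the two proofs.

\begin{table}[ht]
\centering
\small
\begin{tabular}{lcc}
\toprule
 & \citet{cheng} & This paper\\
\midrule
Smoothness, SGD descent, telescoping & used & used\\
Optimality of the majority vote & used & not needed\\
Variance of sampling without replacement & used & not needed\\
Quantization error estimate & used & not needed\\
Bound on the models & Young's inequality, nested recursions & triangle inequality\\
\midrule
Cost of one broadcast & $2\lambda\sqrt m\,C_\Phi W+2\lambda m+\lambda E_S$ & $2\lambda\sqrt m\,C_\Phi W$\\
\bottomrule
\end{tabular}
\caption{Ingredients and outcome of the two proofs. The symbols are defined in Sections~\ref{sec:method} and~\ref{sec:theory}.}
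\label{tab:comparison}
\end{table}

\subsection{Main Contributions}
\begin{itemize}
\item We prove the convergence theorem for pFed1BS in about a page, assuming none of the original lemmas. Beyond the usual SGD calculation, the proof consists of two uses of one elementary inequality, Eq.~\eqref{eq:key}.
\item The bound we obtain is stronger. It has no client sampling term and no additive term $2\lambda m$, and it holds for any server rule.
\item Our constants are explicit for every learning rate $\eta\le 1/L_F$. The original constant $W$ is supplied only under the further condition $\eta<1/(6\mu)$.
\end{itemize}

\subsection{Related Works}

\paragraph{Personalized Learning with One-Bit Messages.}
Regularizing personal models toward shared information underlies pFedMe \citep{dinh}, and aggregating signs by majority vote appears in signSGD \citep{bernstein}. The closest work is \citet{cheng}, from which we take the algorithm, the assumptions, the potential function, and the division of a round into a client part and a server part. Our references to its statements follow the main text of the arXiv version. \citet{zhang} extend the algorithm to layer-wise sketches with several thresholds and a different smoothed regularizer. They analyze that extension through the drift of the objectives between rounds.

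\paragraph{SGD with Drift and Weight Decay.}
The tools we use are known. The descent calculation for nonconvex SGD is that of \citet{ghadimi}. Adding a drift term when the objective moves is also standard; a recent statement is Theorem~5.14 of \citet{margapuri}. That theorem takes the supremum of the drift over all models, which is infinite for a nonzero linear perturbation, so we evaluate the drift at the iterates. The triangle-inequality argument that weight decay confines bounded updates to a ball appears as Lemma~3.1 of \citet{xie}, and our Lemma~\ref{lem:norm} is its mean-square version. Our contribution is to show that these tools give the whole theorem, with no analysis of the server.

\section{The pFed1BS Method}\label{sec:method}

We recall the setting of \citet{cheng}. Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix.

\subsection{Optimization Framework}
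There are $K$ clients, with weights $p_k\ge0$ summing to one and expected losses $f_k:\mathbb{R}^n\to\mathbb{R}$. Fix a sketching matrix $\Ph\in\mathbb{R}^{m\times n}$ and parameters $\lambda\ge0$ and $\gamma,\mu>0$. Given a message $\vv\in[-1,1]^m$, client $k$ has the objective
\begin{equation}\label{eq:obj}
\tilde F_k(\w;\vv)=f_k(\w)+\lambda\bigl(h_\gamma(\Ph\w)-\langle\vv,\Ph\w\rangle\bigr)+\frac\mu2\|\w\|^2,
\end{equation}
where $h_\gamma(\bm z)=\gamma^{-1}\sum_{i=1}^m\log\cosh(\gamma z_i)$. Since $(\log\cosh)'=\tanh$, the gradient in $\w$ is
\begin{equation}\label{eq:grad}
\nabla\tilde F_k(\w;\vv)=\nabla f_k(\w)+\lambda\Ph^\top\bigl(\tanh(\gamma\Ph\w)-\vv\bigr)+\mu\w .
\end{equation}

\subsection{Algorithm}
A local step of client $k$ in round $t$ draws a fresh mini-batch $\mathcal B$ and replaces the current model $\w$ by
\begin{equation}\label{eq:step}
\w^+=(1-\eta\mu)\w-\eta\Bigl[\nabla\hat f_k(\w;\mathcal B)+\lambda\Ph^\top\bigl(\tanh(\gamma\Ph\w)-\vv^t\bigr)\Bigr].
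\end{equation}
Given the past, the mini-batch gradient $\nabla\hat f_k(\w;\mathcal B)$ has mean $\nabla f_k(\w)$. This is part of the sampling model of \citet{cheng}, who use it in their Lemma~7.

\begin{algorithm}[ht]
\caption{pFed1BS \citep{cheng}}
\label{alg:main}
\begin{algorithmic}[1]
\STATE Start from fixed models $\w_1^0,\dots,\w_K^0$ and from $\vv^0=\bm0$.
\FOR{$t=0,\dots,T-1$}
\STATE Each client $k$ sets $\w_{k,0}^{t+1}=\w_k^t$ and applies \eqref{eq:step} $R$ times, obtaining $\w_{k,1}^{t+1},\dots,\w_{k,R}^{t+1}=:\w_k^{t+1}$.
\STATE The server draws a uniformly random set $\mathcal S^t$ of $S$ clients.
\STATE It broadcasts $\vv^{t+1}=\operatorname{sign}\bigl(\sum_{k\in\mathcal S^t}p_k\operatorname{sign}(\Ph\w_k^{t+1})\bigr)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} gives the full procedure. As in the original pseudocode and proof, all clients take local steps, and sampling affects only the vote. Any convention $\operatorname{sign}(0)\in[-1,1]$ is allowed.

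\subsection{The Hadamard Projection}
Let $n'=2^{\lceil\log_2n\rceil}$ and $C_\Phi=\sqrt{n'/m}$. The sketching matrix is $\Ph=C_\Phi\,\bm S\bm H\bm D\bm P_{\rm pad}$. Here $\bm P_{\rm pad}$ pads with zeros to length $n'$, $\bm D$ flips signs at random, $\bm H$ is the orthogonal Walsh--Hadamard matrix, and $\bm S$ keeps $m$ distinct random coordinates. The matrix is drawn once, and we condition on it.

None of the four maps increases length, so $\|\Ph\|\le C_\Phi$. The cube $[-1,1]^m$ has diameter $2\sqrt m$. Hence, with $b\triangleq\lambda\sqrt m\,C_\Phi$,
\begin{equation}\label{eq:key}
\|\lambda\Ph^\top(\bm x-\bm y)\|\le2b\qquad\text{for all }\bm x,\bm y\in[-1,1]^m .
\end{equation}

\section{Theoretical Analysis}\label{sec:theory}

This section states the results. Appendix~\ref{app:proofs} proves them in full.

\subsection{Assumptions and Preliminaries}
We keep the four assumptions of \citet{cheng}.

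\begin{assumption}[Smoothness]\label{as:smooth}
Each $\nabla f_k$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}[Lower Bound]\label{as:lower}
$\sum_kp_k\tilde F_k(\w_k;\vv)\ge F^*$ for all models $\w_1,\dots,\w_K$ and all messages $\vv$.
\end{assumption}

\begin{assumption}[Bounded Variance]\label{as:var}
$\E_{\mathcal B}\|\nabla\hat f_k(\w;\mathcal B)-\nabla f_k(\w)\|^2\le\sigma^2$ for all $k$ and $\w$.
\end{assumption}

\begin{assumption}[Bounded Second Moment]\label{as:moment}
$\E_{\mathcal B}\|\nabla\hat f_k(\w;\mathcal B)\|^2\le G^2$ for all $k$ and $\w$.
\end{assumption}

Since \eqref{eq:obj} is affine in $\vv$, Assumption~\ref{as:lower} is the same whether $\vv$ ranges over $\{\pm1\}^m$ or over $[-1,1]^m$. We need one lemma.

\begin{lemma}[Bounded Models]\label{lem:norm}
If Assumption~\ref{as:moment} holds and $0<\eta\le1/\mu$, then every local iterate $\w$ of Algorithm~\ref{alg:main} satisfies $\E\|\w\|^2\le B^2$, where
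\[
B\triangleq\max\Bigl\{\max_k\|\w_k^0\|,\ \frac{G+2b}{\mu}\Bigr\}.
\]
\end{lemma}

\subsection{Main Convergence Result}
Put $L_F=L+\lambda\gamma C_\Phi^2+\mu$ and $c_1=\eta R(1-\eta L_F/2)$. The potential and the stationarity measure are
\[
\Psi^t\triangleq\sum_{k=1}^Kp_k\tilde F_k(\w_k^t;\vv^t),\qquad
\mathcal G_T\triangleq\frac1{TR}\sum_{t=0}^{T-1}\sum_{r=0}^{R-1}\E\Bigl[\sum_{k=1}^Kp_k\|\nabla\tilde F_k(\w_{k,r}^{t+1};\vv^t)\|^2\Bigr].
\]

\begin{theorem}[Convergence to a Stationary Neighborhood]\label{thm:main}
Suppose that Assumptions~\ref{as:smooth}--\ref{as:moment} hold and $0<\eta\le1/L_F$. Let $W\ge0$ be any number with $\E\|\w_k^t\|^2\le W^2$ for all $k$ and $t$; one may always take $W=B$. Then
\begin{equation}\label{eq:main}
\mathcal G_T\le\frac{\Psi^0-F^*}{c_1T}+\frac{\eta^2RL_F\sigma^2}{2c_1}+\frac{2\lambda\sqrt m\,C_\Phi W}{c_1}.
\end{equation}
\end{theorem}

\citet{cheng} use a particular value of $W$, which we call $W_0$. Their Lemma~5 defines it, for $\eta<1/(6\mu)$, by
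\begin{gather}
W_0^2=\max_k\|\w_k^0\|^2+\frac{C'}{(1-\alpha)(1-\alpha^R)},\label{eq:W0}\\
\alpha=1-\eta\mu\Bigl(\frac12-3\eta\mu\Bigr),\qquad
C'=\Bigl(\frac{2\eta}\mu+3\eta^2\Bigr)G^2+4\Bigl(\frac\eta\mu+3\eta^2\Bigr)b^2.\nonumber
\end{gather}
(We write the maximum over $k$ so that the initial models may differ.)

\begin{corollary}[Theorem 1 of Cheng et al.]\label{cor:orig}
Under the hypotheses of Theorem~\ref{thm:main},
\begin{equation}\label{eq:orig}
\mathcal G_T\le\frac{\Psi^0-F^*}{c_1T}+\frac{\eta^2RL_F\sigma^2}{2c_1}+\frac{\Delta_{\max}}{c_1}+\frac{\lambda E_S}{c_1},
\end{equation}
where
\[
\Delta_{\max}=2\lambda(\sqrt m\,C_\Phi W+m),\qquad
E_S=2m\sqrt{\frac{K(K-S)}{S(K-1)}\sum_{k=1}^Kp_k^2}.
\]
One may take $W=W_0$ throughout its range of definition $\eta<1/(6\mu)$.
\end{corollary}

\begin{remark}
The proof uses only that $\vv^t$ lies in $[-1,1]^m$ and is chosen before the mini-batches of round $t$ are drawn. So \eqref{eq:main} also holds under biased sampling of voters, corrupted sketches, or an adversarial server. For the same reason, a bound of this form does not measure the benefit of voting.
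\end{remark}

\begin{remark}
The original theorem does not repeat the condition $\eta<1/(6\mu)$, but inherits it through $W_0$. If formula \eqref{eq:W0} is used outside that range, then \eqref{eq:orig} can be false (Appendix~\ref{app:example}). With $W=B$, or with any other valid bound on the models, it holds for all $\eta\le1/L_F$.
\end{remark}

\section{Conclusion}
The convergence guarantee for pFed1BS follows from the client update alone. Weight decay bounds the models, so a broadcast can raise the expected potential by at most $2bW$, however it was computed. Adding this cost to the usual SGD estimate gives the theorem of \citet{cheng} with two fewer error terms.

\appendix

\section{Theoretical Analysis and Proofs}\label{app:proofs}

We prove Lemma~\ref{lem:norm}, Theorem~\ref{thm:main} and Corollary~\ref{cor:orig}, in that order.

\subsection{Supporting Lemma (Lemma~\ref{lem:norm})}

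\begin{proof}
Write $\|\bm X\|_{L^2}=(\E\|\bm X\|^2)^{1/2}$. The initial models have norm at most $B$. Suppose that $\|\w\|_{L^2}\le B$. By Assumption~\ref{as:moment} and \eqref{eq:key}, the bracket in \eqref{eq:step} has $L^2$ norm at most $G+2b\le\mu B$. The triangle inequality gives
\[
\|\w^+\|_{L^2}\le(1-\eta\mu)B+\eta\mu B=B,
\]
and the claim follows by induction over the client's steps.
\end{proof}

\subsection{Main Convergence Proof (Theorem~\ref{thm:main})}

\begin{proof}
Since $\eta\le1/L_F\le1/\mu$, Lemma~\ref{lem:norm} applies, and $W=B$ is a valid choice. Since $\tanh$ is $1$-Lipschitz, \eqref{eq:grad} shows that $\nabla\tilde F_k(\cdot\,;\vv)$ is $L_F$-Lipschitz. In particular, $|\tilde F_k|$ and $\|\nabla\tilde F_k\|^2$ grow at most quadratically in $\w$, uniformly in $\vv$, so all expectations below are finite.

\medskip\noindent\textbf{(1) A Local Step.}
Write \eqref{eq:step} as $\w^+=\w-\eta\bm d$, and put $\bm g=\nabla\tilde F_k(\w;\vv^t)$. Integrating the Lipschitz gradient from $\w$ to $\w^+$ gives
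\[
\tilde F_k(\w^+;\vv^t)-\tilde F_k(\w;\vv^t)\le-\eta\langle\bm g,\bm d\rangle+\frac{\eta^2L_F}2\|\bm d\|^2 .
\]
Given the past, $\bm d$ has mean $\bm g$ and, by Assumption~\ref{as:var}, second moment at most $\|\bm g\|^2+\sigma^2$. Hence
\begin{equation}\label{eq:local}
\E\bigl[\tilde F_k(\w^+;\vv^t)-\tilde F_k(\w;\vv^t)\bigr]\le-\frac{c_1}R\,\E\|\bm g\|^2+\frac{\eta^2L_F\sigma^2}2 .
\end{equation}

\noindent\textbf{(2) A Broadcast.}
By \eqref{eq:obj}, the Cauchy--Schwarz inequality and \eqref{eq:key},
\begin{align}
\E\bigl[\tilde F_k(\w_k^{t+1};\vv^{t+1})-\tilde F_k(\w_k^{t+1};\vv^t)\bigr]
&=\E\bigl\langle\lambda\Ph^\top(\vv^t-\vv^{t+1}),\,\w_k^{t+1}\bigr\rangle\nonumber\\
&\le2b\,\E\|\w_k^{t+1}\|\le2bW.\label{eq:broadcast}
\end{align}
Inequality \eqref{eq:key} holds for every outcome, so it does not matter how $\vv^{t+1}$ depends on the models.

\medskip\noindent\textbf{(3) Summation.}
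Each client takes $TR$ local steps and receives $T$ broadcasts. Add the corresponding inequalities \eqref{eq:local} and \eqref{eq:broadcast}, and average over the clients with weights $p_k$. The left sides telescope, so by Assumption~\ref{as:lower},
\[
F^*-\Psi^0\le\E[\Psi^T]-\Psi^0\le-c_1T\,\mathcal G_T+T\Bigl(\frac{\eta^2RL_F\sigma^2}2+2bW\Bigr).
\]
Rearranging and dividing by $c_1T>0$ gives \eqref{eq:main}.
\end{proof}

\subsection{Recovering the Original Constants (Corollary~\ref{cor:orig})}

\begin{proof}
The right side of \eqref{eq:orig} exceeds that of \eqref{eq:main} by $(2\lambda m+\lambda E_S)/c_1\ge0$. It remains to check that $W_0\ge B$ when $\eta<1/(6\mu)$. In that range $0<1-\alpha\le\eta\mu/2$ and $0<1-\alpha^R\le1$, while $C'\ge(\eta/\mu)(2G^2+4b^2)$. Therefore
\[
\frac{C'}{(1-\alpha)(1-\alpha^R)}\ge\frac{4G^2+8b^2}{\mu^2}\ge\Bigl(\frac{G+2b}\mu\Bigr)^2,
\]
and \eqref{eq:W0} gives $W_0\ge B$.
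\end{proof}

\section{The Range of the Original Constant}\label{app:example}

The following example is not used in the proofs above. It shows that \eqref{eq:orig} can fail if $W$ is computed from \eqref{eq:W0} with $1/(6\mu)<\eta\le1/L_F$.

Take $n=m=1$, so that $\Ph=\pm1$ and $C_\Phi=1$. Let $K=2$, $S=1$, $p_1=p_2=1/2$ and $w_1^0=w_2^0=0$. Use exact gradients, with
\[
f_1(w)=-90w,\quad f_2(w)=90w,\quad\lambda=30,\quad\gamma=\tfrac1{30},\quad\mu=1,\quad\eta=\tfrac13 .
\]
The assumptions hold with $L=1$, $\sigma=0$, $G=90$ and $F^*=-7200$, the last because $\tilde F_k\ge w^2/2-120|w|$. We have $L_F=3=1/\eta$, $c_1=R/6$, $E_S=2$ and $\alpha=7/6$. Formula \eqref{eq:W0} gives $W_0^2=6C'/((7/6)^R-1)$, and $C'$ does not depend on $R$. Fix $R$ so large that $W_0<1/2$. As $T\to\infty$, the right side of \eqref{eq:orig} with $W=W_0$ tends to
\[
\frac{360W_0+720}{R}<\frac{900}{R}.
\]

On the other hand, \eqref{eq:step} gives $w^+\ge\frac23w+10$ for client~1 and $w^+\le\frac23w-10$ for client~2. For $t\ge1$ the two models therefore have opposite signs, and $v^t$ is a uniform random sign independent of $(w_1^t,w_2^t)$. By \eqref{eq:grad}, $\nabla\tilde F_k(w_k^t;v^t)$ is a function of $w_k^t$ minus $30\Ph v^t$, so its second moment is at least $900$. Keeping only the terms with $r=0$ yields $\mathcal G_T\ge(1-1/T)\,900/R$. This violates \eqref{eq:orig} for large $T$.

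\end{document}
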